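# Null Intermediate Outcome Tests and the Experiments That Establish Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often support a causal mechanism by showing that treatment moves a mediator. In a two-arm experiment, such *intermediate outcome tests* (IOTs) cannot establish a mechanism, even under monotonicity. We characterize the experiments that can. We allow any finite set of randomized arms, with exclusion restrictions and mediator monotonicity declared between any pairs of them, and we arrange the arms in a graph whose edge lengths are IOT coefficients. For a binary mediator and nondeterministic outcomes, the width of the identified set for the natural indirect effect is, up to constants, a shortest-path distance in this graph. The effect is point identified if and only if a chain of *null* IOTs is present. A second graph quantity determines how strong a mechanism must be before its existence can be established. We extend the first characterization to ordered mediators and give exact sharp bounds for continuous ones. In particular, a four-arm experiment with two null IOTs identifies the indirect effect without mediator ignorability or cross-world independence, and it can succeed where perfect control of the mediator adds nothing.

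## 1 Introduction

Experimenters want to know why their treatments work, but many distrust the assumptions that identify natural indirect effects (Pearl 2001; Imai, Keele and Yamamoto 2010). A common response is to report only the effect of treatment on a proposed mediator. Blackwell, Ma and Opacic (2024) call this an intermediate outcome test and show how little it delivers. Under randomization alone, an IOT neither establishes nor excludes an indirect effect. If treatment moves the mediator in one direction only, a null IOT excludes one. A nonzero IOT still establishes nothing, even when the mediator is known to have a positive average effect on the outcome.

This leaves the researcher's main question open. What experiment would establish a mechanism, for someone who accepts randomization, monotonicity and exclusion restrictions but will not assume that the mediator is unconfounded?

In this paper, we answer that question for all such experiments in which each unit is observed in one of finitely many arms. We start from the one positive result for IOTs: under monotonicity, a null average effect on the mediator is a null effect for every unit. Statements about every unit can be chained. A chain of null IOTs can therefore certify that an auxiliary manipulation gives each unit exactly the mediator value that treatment would have given it. The effect of that manipulation on the outcome is then the natural indirect effect.

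Our main results are converses. They show that, when outcomes are not deterministic, such chains are the only source of identification.

1. **Magnitude.** For a binary mediator, the width of the identified set is bounded above and below by multiples of a shortest path of IOT coefficients (Proposition 2).
2. **Existence.** Arbitrarily weak mechanisms can be established if and only if a suitable arm lies on a shortest path between control and treatment. Otherwise, that arm's detour sets a detection threshold (Proposition 3).
3. **General mediators.** The magnitude result extends to ordered mediators, with a constant that does not grow with the number of levels (Proposition 4). For continuous mediators we obtain the identified set of every design exactly (Proposition 5).

Our work builds on the literature on experimental designs for mediation. The closest paper is Imai, Tingley and Yamamoto (2013), who bound indirect effects in designs that set or encourage the mediator and obtain point identification from no-interaction or no-carryover assumptions. Mattei and Mealli (2011) and Bullock and Green (2021) also manipulate mediators indirectly, and Frölich and Huber (2017) use instruments with a scalar unobservable in the mediator equation. Robins and Richardson (2010) posit treatment components that reproduce a counterfactual mediator, and Nabi and Benkeser (2026) posit a baseline marker that equals it. Here that unit-level equality is derived from monotonicity and measured IOTs, and is shown to be necessary for binary mediators. Blocking, mimicry and occlusion experiments are familiar in psychology and neuroscience (Pirlott and MacKinnon 2016; Martin, Grimwood and Morris 2000). Our contribution is to determine what they, and their alternatives, identify.

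Two lines of econometric work are also related. Heckman and Pinto (2018), Navjeevan, Pinto and Santos (2023) and Goff (2024) characterize point identification by linear conditions on a given set of response types. Our point-identification criterion for discrete mediators can be read as such a condition, evaluated after null IOTs have eliminated types. Those conditions do not give the width or detection results. Kwon and Roth (2024) test the sharp null of *full* mediation, and Kaido and Ponomarev (2025) derive testable implications of support restrictions from a different graph. Our existence result concerns the sharp null of *no* mediation (Miles 2023).

Section 2 presents two designs and Section 3 the general setting. Section 4 states the results, Section 5 gives a numerical comparison, and Sections 6 and 7 discuss implications. Proofs are in the appendices.

## 2 Two Motivating Designs

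### 2.1 Occlusion

Cross a binary treatment $a$ with a binary encouragement $z$ aimed at a binary mediator. Suppose that neither factor ever lowers the mediator $M_i(a,z)$. Suppose also that, among the untreated, the encouragement affects the outcome $Y_i\in[0,1]$ only through the mediator. Let $p_{az}$ and $\mu_{az}$ be the mean mediator and mean outcome in each arm.

Both $M_i(1,0)$ and $M_i(0,1)$ lie below $M_i(1,1)$. They can therefore differ for at most a share $(p_{11}-p_{10})+(p_{11}-p_{01})$ of units. The indirect effect $\delta(0)=\mathbb E[Y_i(0,M_i(1,0))-Y_i(0,M_i(0,0))]$ then satisfies

$$
\big|\delta(0)-(\mu_{01}-\mu_{00})\big|\le (p_{11}-p_{10})+(p_{11}-p_{01}). \tag{1}
$$

The right side is the sum of two IOTs. If neither factor moves the mediator once the other is present, the encouragement's effect on the outcome equals $\delta(0)$.

### 2.2 Blocking

Now let $z$ be a blocker that never raises the mediator and that, among the treated, affects the outcome only through it. Passing through arm $(0,1)$ in the same way, the indirect effect under treatment satisfies

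$$
\big|\delta(1)-(\mu_{10}-\mu_{11})\big|\le (p_{00}-p_{01})+(p_{11}-p_{01}).
$$

Here $\delta(1)$ is identified if the blocker does not move the mediator among controls and treatment does not move it among the blocked.

## 3 Notation and Quantities of Interest

An experiment has a finite set of arms $t$, with potential mediators $M(t)$. We drop the unit index. Each arm has a *context* $c(t)$, which collects everything about the arm that may affect the outcome directly. In Section 2.1, arms $(0,0)$ and $(0,1)$ share a context. Potential outcomes $Y(c,m)$ lie in $[0,1]$.

Fix a reference arm $o$ with context $c$, and a comparison arm $s$ with a different context. Let $C$ be the set of arms with context $c$. Our target is

$$
\delta=\theta-\mathbb E[Y(c,M(o))],\qquad \theta=\mathbb E[Y(c,M(s))].
$$

If $o$ is control and $s$ is treatment, this is $\delta(0)$. With the roles exchanged it is $-\delta(1)$. We also study the share of units for whom the mechanism operates,

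$$
\pi=\mathbb P\big[Y(c,M(s))\ne Y(c,M(o))\big].
$$

### 3.1 Identifying assumptions

**Assumption 1 (Randomization).** Each unit is assigned to one arm, independently of its potential mediators and outcomes. Every arm has positive probability.

**Assumption 2 (Exclusion within contexts).** In arm $t$ we observe $M(t)$ and $Y(t)=Y(c(t),M(t))$.

**Assumption 3 (Monotone comparisons).** For each pair $t\to t'$ on a declared list, $M(t)\le M(t')$ almost surely.

We maintain these throughout. The list may be empty, and each arm may have its own context. Factorial designs and dose designs are included. So is perfect manipulation, which is an arm with a constant mediator. Dependence between potential mediators and potential outcomes is unrestricted.

Write $\mu_t=\mathbb E[Y(t)]$. A *population* is a joint distribution of all potential mediators and outcomes that satisfies Assumption 3. It is *compatible* if it reproduces the joint distribution of mediator and outcome in every arm. The identified set $\mathcal I$ collects the values of $\delta$ over compatible populations. It is an interval, because mixtures of compatible populations are compatible.

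A *principal stratum* is a value of the vector of all potential mediators. Our converse results for discrete mediators use one further condition.

**Assumption 4 (Outcome variation).** The outcome is binary. For some $\eta\in(0,1]$, every potential outcome equals one with probability between $\eta/2$ and $1-\eta/2$ within every principal stratum.

Some such condition is necessary. If perfect manipulation showed the outcome to be always zero, we would know $\delta=0$ without any IOT. None of our positive results uses Assumption 4.

## 4 Intermediate Outcome Tests in Multi-Arm Experiments

### 4.1 What does a chain of IOTs measure?

Let the mediator be binary. Add two artificial vertices with $M(\bot)=0$ and $M(\top)=1$, and write $p(v)=\mathbb E[M(v)]$.

The *IOT graph* has these two vertices and the arms. Its edges are the declared comparisons, together with $\bot\to t\to\top$ for every arm $t$. An edge $u\to v$ has length $p(v)-p(u)$, which for a declared comparison is its IOT coefficient. Let $d(u,v)$ be the length of a shortest path from $u$ to $v$, where edges may be traversed in either direction.

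**Proposition 1.** *For all vertices $u,v$, we have $\mathbb P[M(u)\ne M(v)]\le d(u,v)$. Some population with the same mediator means attains equality.*

Thus $d$ is the sharp bound, given the mediator means, on the share of units whose mediators differ between two arms.

### 4.2 When can an experiment determine the indirect effect?

Define the distance from the comparison arm to the reference context,

$$
\Delta=\min_{t\in C}d(s,t).
$$

**Proposition 2 (Magnitude).** *Let the mediator be binary.*

*(a) For every $t\in C$, $\;|\delta-(\mu_t-\mu_o)|\le d(s,t)$. Hence $\mathcal I$ has width at most $2\Delta$.*

*(b) Under Assumption 4, $\mathcal I$ contains $[\delta-\eta\Delta/4,\ \delta+\eta\Delta/4]$. If $\Delta\le\min\{p(s),1-p(s)\}$, it contains $[\delta-\eta\Delta,\ \delta+\eta\Delta]$.*

*In particular, under Assumption 4, $\delta$ is point identified if and only if a path of zero-length edges joins $s$ to an arm in $C$.*

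Part (b) lets the analyst use the full joint distribution of mediator and outcome in every arm. No use of those data improves on the IOTs by more than a factor depending on $\eta$. When $\eta=1$ and $\Delta\le\min\{p(s),1-p(s)\}$, the two parts coincide and $\mathcal I=[-\Delta,\Delta]$.

The proposition has three consequences under Assumption 4.

*Signs.* The sign of $\delta$ is identified if $|\delta|>2\Delta$. A zero effect cannot be excluded if $|\delta|\le\eta\Delta/4$.

*Monotonicity is indispensable.* With no declared comparisons, $\Delta\ge\min\{p(s),1-p(s)\}$. No number of arms then identifies $\delta$ unless $M(s)$ is constant. This extends the warning of Blackwell, Ma and Opacic (2024) from two arms to every design we consider.

*Identification requires reproducing the mediator.* By Proposition 1, $\Delta=0$ implies $M(t)=M(s)$ almost surely for some $t\in C$. The cross-world outcome is identified only when some arm actually produces it.

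### 4.3 When can an experiment establish that a mechanism exists?

Showing $\pi>0$ requires less than identifying $\delta$. Suppose $o\to s$ is declared. (If $s\to o$ is declared, relabel $M$ as $1-M$.) Define the *detour* of a vertex and the smallest relative detour in the reference context:

$$
\ell(v)=\frac{d(o,v)+d(v,s)-d(o,s)}{2},\qquad
\kappa=\min_{t\in C:\ d(o,t)>0}\frac{\ell(t)}{d(o,t)}.
$$

The triangle inequality gives $0\le\kappa\le1$. If no arm qualifies for the minimum, then $\pi=0$ can never be rejected, because replacing $Y(c,m)$ by $Y(c,M(o))$ leaves the data unchanged.[^1] We therefore assume that some arm qualifies.

Let $b$ be the largest value, over principal strata, of $\big|\mathbb E[Y(c,1)-Y(c,0)\mid\text{stratum}]\big|$. It measures the strength of the mediator's effect.

**Proposition 3 (Existence).** *Let the mediator be binary and let $o\to s$ be declared.*

*(a) For every $t\in C$, $\;\pi\ge|\mu_t-\mu_o|-\ell(t)$.*

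*(b) If Assumption 4 holds and $b\le\eta\kappa/12$, some compatible population has $\pi=0$.*

*(c) For every $b_0\in(\kappa,1)$, there is a population with the same mediator means and $b\le b_0$ for which the bound in (a) is positive. It satisfies Assumption 4 with $\eta=1-b_0$.*

So $\kappa$ is the design's detection threshold, up to the factor $\eta/12$. Arbitrarily weak mechanisms can be established exactly when $\kappa=0$. This means that some arm in $C$, at positive distance from $o$, lies on a shortest path from $o$ to $s$.

In the occlusion design, the encouragement arm has $\ell\le p_{11}-p_{10}$. One null IOT then suffices. If the encouragement does not move the mediator among the treated, any effect it has on the outcomes of the untreated proves that the mechanism operates for some units.

Perfect manipulation behaves very differently. Add to a two-arm experiment arms in context $c$ that set the mediator to zero and to one. Writing $\alpha=p(s)-p(o)$ and taking $p(o)<1$, we get

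$$
\Delta=\min\{\alpha,\,1-p(s)\},\qquad \kappa=1-\frac{\alpha}{1-p(o)}.
$$

For a modest $\alpha$, the distance $\Delta$ is the same as with two arms and $\kappa$ is close to one. Setting the mediator moves everyone, so it does not single out the units that treatment moves.

[^1]: The appendix of Blackwell, Ma and Opacic (2024) reports two-arm bounds that can exclude zero when the outcome is also monotone in treatment and mediator. Those bounds do not hold as stated. If $M\equiv0$ and $Y(a,m)=a$, their lower bound for $\delta(0)$ is one, although $\delta(0)=0$. More generally, replacing $Y(a,m)$ by $Y(a,M(a))$ preserves the data and all three monotonicity conditions, and it removes every indirect effect.

### 4.4 Ordered and continuous mediators

Dichotomizing a mediator generally breaks Assumption 2, so we treat finer scales directly.

Let $M\in\{0,\dots,K\}$. The graph now has a vertex $(t,k)$ for each event $\{M(t)\ge k\}$, with the conventions $(t,0)=\top$ and $(t,K+1)=\bot$. Let $p(v)$ be the probability of event $v$. There are two kinds of edges:

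- $e_{t,k}:(t,k+1)\to(t,k)$ for $0\le k\le K$;
- $(t,k)\to(t',k)$ for $1\le k\le K$ and each declared comparison $t\to t'$.

Lengths are again differences in $p$. An edge of the first kind has length $\mathbb P[M(t)=k]$, and one of the second kind has the length of the IOT at threshold $k$. The case $K=1$ is the earlier graph.

For level $k$, call the edges $e_{t,k}$ with $t\in C$ *free*. A path pays nothing for free edges and pays the length of every other edge. Let $d_k$ be the least cost of a path from $(s,k+1)$ to $(s,k)$, and put $D=\sum_k d_k$. Choose a cheapest path for each $k$, and define

$$
\tilde\theta=\frac12+\sum_{k=0}^K\ \sum_{\text{free }e_{t,k}\text{ on path }k}\pm\,\mathbb E\Big[\big(Y(t)-\tfrac12\big)\mathbf 1\{M(t)=k\}\Big].
$$

The sign is positive when the path follows the edge's direction and negative otherwise. Every term is identified.

**Proposition 4 (Ordered mediators).** *We have $|\theta-\tilde\theta|\le D/2$. Under Assumption 4, with $n=|C|$,*

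$$
\mathcal I\supseteq\Big[\delta-\frac{\eta D}{2\Lambda},\ \delta+\frac{\eta D}{2\Lambda}\Big],\qquad
\Lambda=\min\{K+1,\ 40n(n+1)^2\}.
$$

*In particular, under Assumption 4, $\delta$ is point identified if and only if $D=0$.*

With three or more levels, identification no longer requires any one arm to reproduce $M(s)$. Let $K=2$, and take $t_1,t_2\in C$ with $o\to t_j\to s$ for $j=1,2$. Suppose that $t_1$ matches $s$ in $\mathbb P[M\ge1]$ and matches $o$ in $\mathbb P[M\ge2]$, and that $t_2$ does the reverse. Then $D=0$ and $\delta=(\mu_{t_1}-\mu_o)+(\mu_{t_2}-\mu_o)$.

Now let each $M(t)$ have a continuous distribution function $F_t$. Call a comparison $t\to t'$ *null at $m$* if $F_t(m)=F_{t'}(m)$. Two arms are *linked at $m$* if a chain of comparisons null at $m$ joins them, ignoring direction. Let $L$ be the set of $m$ at which $s$ is linked to some arm in $C$. Split $L$ into Borel sets $L_t$, $t\in C$, such that $s$ is linked to $t$ at each point of $L_t$.

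**Proposition 5 (Continuous mediators).** *The identified set for $\theta$ is exactly*

$$
\big[\theta_0,\ \theta_0+\mathbb P[M(s)\notin L]\big],\qquad
\theta_0=\sum_{t\in C}\mathbb E\big[Y(t)\mathbf 1\{M(t)\in L_t\}\big].
$$

This result needs no condition on the outcomes beyond boundedness. It shows that with a continuous mediator, only exactly null IOTs are informative.

Small IOTs become informative again under smoothness. Along a comparison, $\mathbb E|M(t')-M(t)|$ equals the IOT for the mean. So if every unit's $Y(c,\cdot)$ is $H$-Lipschitz, then $|\theta-\mu_t|$ is at most $H$ times the sum of the mean IOTs along any chain from $s$ to $t\in C$.

### 4.5 Estimation and inference

No sample can confirm that an IOT is exactly zero, but the binary bounds do not require this. The endpoints implied by (1) are linear in arm means, so ordinary one-sided intervals apply without pretesting.

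The path may also be chosen from the data. Suppose each of $R$ arms has $N$ independent units, and let $\epsilon=\sqrt{\log(4R/\omega)/(2N)}$. By Hoeffding's inequality, with probability at least $1-\omega$ all $2R$ sample means are within $\epsilon$ of their targets.

Estimate edge lengths by absolute differences of sample means. A simple path has at most $R+1$ edges, so on this event $|\hat d-d|\le2(R+1)\epsilon$. The intervals

$$
\hat\mu_t-\hat\mu_o\pm\big\{\hat d(s,t)+(2R+4)\epsilon\big\},\qquad t\in C,
$$

then all cover $\delta$, and the shortest has half-length at most $\Delta+(4R+6)\epsilon$.

## 5 A Numerical Comparison

Consider a hypothetical population in which treatment raises the mediator rate from 0.40 to 0.60. In every principal stratum, the untreated outcome has probability 0.35 when $M=0$ and 0.65 when $M=1$. Then $\delta(0)=0.06$. Suppose an encouragement gives $p_{01}=0.58$ and $p_{11}=0.61$, so that $\mu_{01}-\mu_{00}=0.054$.

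| Design (all under monotonicity) | $\Delta$ | Bounds on $\delta(0)$ | Lower bound on $\pi$ |
|---|---|---|---|
| Two arms | 0.20 | $[-0.20,\ 0.20]$ | 0 |
| Two arms and perfect manipulation | 0.20 | $[-0.20,\ 0.20]$ | 0 |
| Occlusion | 0.04 | $[0.014,\ 0.094]$ | 0.044 |

The first two rows are sharp. Among the 60% of units with $M(o)=0$, the data fix only the two outcome rates, 0.35 and 0.65. The units that treatment moves make up one third of this group. Because $1/3<0.35$, all of them could be harmed by the mediator, all could be helped, or all could be unaffected.

The last row follows from Propositions 2(a) and 3(a). An imperfect encouragement establishes both the mechanism and its sign, while perfect manipulation leaves the two-arm bounds unchanged.

## 6 What Should a Mechanism Experiment Look Like?

An auxiliary manipulation is usually judged by how strongly it moves the mediator. Our results say that it should be judged by whether it moves the same units as the treatment. That can be assessed in a pilot study, since $\Delta$, $\kappa$ and $D$ depend only on mediator distributions. Arms outside $C$ serve as links in a chain. For our positive results they need no exclusion restriction and no outcome measurement.

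One could instead assume that all arms are ordered, as single-index selection models do, so that equal mediator means imply equal mediators. Mogstad, Torgovitsky and Walters (2021) explain why that is restrictive for distinct instruments. The fourth arm of the occlusion design replaces this assumption with a measurement, and it needs monotonicity only in each factor separately.

The remaining assumptions are substantive and should be stated. The manipulation must satisfy exclusion in the reference context, and each comparison on the path must be monotone. If a comparison $u\to v$ fails for at most a share $\gamma$ of units, then $\mathbb P[M(u)\ne M(v)]\le p(v)-p(u)+2\gamma$. Proposition 2(a) therefore remains valid after adding $2\gamma$ to that edge.

Nothing guarantees that a manipulation with small $\Delta$ or $\kappa$ exists. When none does, our converses show that further arms cannot substitute for it, and progress needs information of another kind. Examples are predictive covariates, repeated observation of the same unit, or restrictions on outcomes.

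## 7 Conclusion

In a two-arm experiment, an IOT can at best rule a mechanism out. In larger experiments, IOTs determine what can be learned about it. The indirect effect is known up to the distance from the comparison arm to the reference context. Weak mechanisms can be established when that context contains an arm lying between control and treatment. In both cases the decisive IOTs are the null ones.

The conditions for point identification and for detecting arbitrarily weak mechanisms are exact, as are the bounds for continuous mediators. We have not found the best constants in Propositions 2–4 for general outcome distributions. Existence thresholds for nonbinary mediators, and a corresponding theory for several mediators, remain open.

## Appendix A: Constructing compatible populations

We use the graph of Section 4.4, which includes the binary case. A *profile* is a function $r$ on the vertices that has $r(\bot)=0$ and is nondecreasing along every edge. The first lemma is the standard threshold decomposition of an order polytope (Stanley 1986).

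**Lemma A.1.** *For every profile $r$, there is a group of units of mass $r(\top)$ that satisfies Assumption 3 and in which each event $v$ has mass $r(v)$. If $g(\bot)=0$ and $|g(v)-g(u)|\le r(v)-r(u)$ on every edge $u\to v$, then $(r+g)/2$ and $(r-g)/2$ are profiles.*

*Proof.* Index the units by $U\in(0,r(\top)]$ with Lebesgue measure, and let event $v$ occur when $U\le r(v)$. Each arm's events are nested, so they define $M(t)$, and every comparison holds. The second claim is immediate. ∎

Groups whose profiles sum to $p$ thus form a population with the observed mediator distributions. Below, a *coin* is a fair Bernoulli variable independent of the group and the mediators.

**Lemma A.2.** *Under Assumption 4, the observed distributions and $\theta$ equal those of a mixture $(1-\eta)Q+\eta Q_0$. Both components have the true distribution of strata, the mixture has the true outcome probabilities within strata, and in $Q_0$ every potential outcome is a coin.*

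*Proof.* The observed distributions and $\theta$ depend only on the distribution of strata and on the probability $q$ of each potential outcome within each stratum. Give $Q$ the probabilities $(q-\eta/2)/(1-\eta)\in[0,1]$. If $\eta=1$, omit $Q$. ∎

Suppose some population has the same observed distributions as $Q_0$ and has $\theta=1/2+x$. Substituting it for $Q_0$ shows that $\delta+\eta x\in\mathcal I$. Complementing all of its outcomes shows that $\delta-\eta x\in\mathcal I$. We say that such a population *achieves shift $x$*.

## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** On an edge $u\to v$, we have $\mathbb P[M(u)\ne M(v)]=p(v)-p(u)$. A union bound along a shortest path gives the inequality.

For equality, put $g=d(u,\cdot)-d(u,\bot)$, and form two groups with profiles $r_\pm=(p\pm g)/2$. In the resulting population,

$$
\mathbb P[M(u)\ne M(v)]\ge|r_+(v)-r_+(u)|+|r_-(v)-r_-(u)|\ge|g(v)-g(u)|=d(u,v).\qquad∎
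$$

**Proposition 2.** For $t\in C$, the variables $Y(c,M(s))$ and $Y(t)$ agree whenever $M(s)=M(t)$. Part (a) follows from Proposition 1.

For (b), note that $d(s,\bot)=p(s)$ and $d(s,\top)=1-p(s)$. Also $\Delta\le1$, because the paths from $s$ to $o$ through $\bot$ and through $\top$ have total length two. Relabeling the mediator if necessary, assume $p(s)\ge1/2$.

Let $g(v)=\max\{\Delta/2-d(s,v),0\}$. This function vanishes on $C$ and at $\bot$. Form groups with profiles $(p\pm g)/2$. Set $Y(c,1)=1$ in the first and $Y(c,1)=0$ in the second, and let all other outcomes be coins. In each arm $t\in C$, the probability of $\{M=1,Y=1\}$ is $p(t)/2$. Hence all observed distributions are those of $Q_0$. Moreover,

$$
\theta=\frac{p(s)+g(s)}2+\frac{1-p(s)}2=\frac12+\frac\Delta4 .
$$

This achieves shift $\Delta/4$.

If $\Delta\le\min\{p(s),1-p(s)\}$, use $g(v)=\max\{\Delta-d(s,v),0\}$ instead. It vanishes on $C$, at $\bot$ and at $\top$, so each group has mass $1/2$. Set $Y(c,m)=m$ in the first group and $Y(c,m)=1-m$ in the second, with coins in other contexts. In arm $t\in C$, the events $\{M=1,Y=1\}$ and $\{M=0,Y=1\}$ have probabilities $p(t)/2$ and $(1-p(t))/2$, as under $Q_0$. Now $\theta=1/2+g(s)$, which achieves shift $\Delta$. Since $\mathcal I$ is an interval, (b) follows. ∎

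## Appendix C: Proof of Proposition 3

Because $o\to s$ is an edge and every path is at least as long as the difference in $p$ between its ends, $d(o,s)=p(s)-p(o)$. Call a unit a *complier* if $M(o)=0$ and $M(s)=1$.

**Part (a).** For binary mediators,

$$
2\cdot\mathbf 1\{M(t)\ne M(o)=M(s)\}=|M(o)-M(t)|+|M(t)-M(s)|-|M(o)-M(s)|.
$$

By Proposition 1, the event on the left has probability at most $\ell(t)$. Outside it, $Y(t)\ne Y(o)$ implies $M(t)=M(s)$, and hence a nonzero individual indirect effect. Therefore

$$
|\mu_t-\mu_o|\le\mathbb P[Y(t)\ne Y(o)]\le\ell(t)+\pi.
$$

**Part (b).** We remove the mediator's effect on compliers, and then restore the data using only noncompliers. Say that a function has *slope in $[0,x]$* if, along every edge, it increases by between $0$ and $x$ times the edge's length.

*Step 1: the effect to be restored.* Define

$$
\beta(v)=\mathbb E\big[(Y(c,1)-Y(c,0))\,M(v)\,\mathbf 1\{\text{complier}\}\big].
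$$

Then $\beta(\bot)=\beta(o)=0$. Conditioning on strata gives $|\beta(v)-\beta(u)|\le b\,(p(v)-p(u))$ on each edge $u\to v$.

If $b=0$, then $\beta\equiv0$, and we go to Step 3 with $r_\pm=0$. Otherwise $\kappa>0$, and we put $\lambda=2b/\kappa\ge2b$. The functions

$$
f_\pm(v)=b\,(p(v)-p(o))\pm\beta(v)
$$

have slope in $[0,2b]$ and vanish at $o$. For $t\in C$ it follows that

$$
|f_\pm(t)|\le2b\,d(o,t)\le\lambda\,\ell(t). \tag{2}
$$

*Step 2: two groups without compliers.* Put

$$
\phi(v)=\frac{p(v)-p(s)+d(v,s)}2,\qquad \psi(v)=\frac{p(v)-p(o)-d(v,o)}2 .
$$

Both functions have slope in $[0,1]$, both vanish at $o$ and at $s$, and $\phi-\psi=\ell$. Define

$$
w_\pm=\operatorname{median}\big\{2\lambda\psi,\ \ f_\pm+\lambda(\phi+\psi),\ \ 2\lambda\phi\big\}.
$$

Each argument has slope in $[0,3\lambda]$, so $w_\pm$ does too. We also have three identities:

- $w_\pm(o)=w_\pm(s)=0$, because two of the three arguments vanish there.
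- $w_+(\bot)=w_-(\bot)$, because $\beta(\bot)=0$.
- $w_+(t)-w_-(t)=2\beta(t)$ for $t\in C$, because (2) places the second argument between the other two.

Let $r_\pm=(w_\pm-w_\pm(\bot))/\eta$. These are profiles. Their sum has slope in $[0,6\lambda/\eta]$, and $6\lambda/\eta=12b/(\eta\kappa)\le1$. Since $r_\pm(o)=r_\pm(s)$, the corresponding groups contain no compliers. For $t\in C$, we have $r_+(t)-r_-(t)=2\beta(t)/\eta$.

*Step 3: the new population.* The remainder $r_0=p-r_+-r_-$ is a profile. Start from the mixture in Lemma A.2.

In $Q$, replace $Y(c,1)$ by $Y(c,0)$ for every complier. The mediator has no average effect in any stratum of $Q_0$. So this change lowers the mixture's probability of $\{M=1,Y=1\}$ in arm $t\in C$ by exactly $\beta(t)$.

Replace $Q_0$ by three groups with profiles $r_+$, $r_-$ and $r_0$. Set $Y(c,1)=1$ in the first and $Y(c,1)=0$ in the second. In the third, let $Y(c,1)=Y(c,0)$ be a single coin. All other outcomes are coins. This raises the same probability by $\eta\,(r_+(t)-r_-(t))/2=\beta(t)$.

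The mediator distributions, the probabilities of $\{M=0,Y=1\}$, and the arms in other contexts are unchanged. The new population is therefore compatible. Every complier has $Y(c,1)=Y(c,0)$, so $\pi=0$.

**Part (c).** Put $g=d(o,\cdot)-d(o,\bot)$, and form groups with profiles $(p\pm g)/2$. In group $\pm$, independently of the mediators, let $Y(c,1)$ have mean $(1\pm b_0)/2$ and let $Y(c,0)$ have mean $(1\mp b_0)/2$. Use coins in other contexts.

Then $b\le b_0$, and Assumption 4 holds with $\eta=1-b_0$. For an arm $t$ attaining $\kappa$,

$$
\mu_t-\mu_o=b_0\,(g(t)-g(o))=b_0\,d(o,t)>\ell(t).\qquad∎
$$

## Appendix D: Proof of Proposition 4

**The upper bound.** Let $h_k(v)=\mathbb E[(Y(c,k)-\frac12)\mathbf 1_v]$, where $\mathbf 1_v$ indicates event $v$. Then

$$
\theta-\tfrac12=\sum_k\big\{h_k(s,k)-h_k(s,k+1)\big\}.
$$

Telescope the $k$th term along the chosen path. Across a free edge, the change in $h_k$ is the corresponding term of $\tilde\theta$. Across any other edge, it is at most half the edge's length in absolute value. Summing gives $|\theta-\tilde\theta|\le D/2$.

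**The lower bound.** For a Borel set $J\subseteq(0,1]$, let $p_J(v)$ be the Lebesgue measure of $J\cap(0,p(v)]$. This is a profile. Let $d_k(J)$ be defined like $d_k$, with lengths computed from $p_J$.

*Step 1: disjoint sets $J_k$, $k\in S$, achieve shift $\frac12\sum_{k\in S}d_k(J_k)$.* Let $g_k(v)$ be the least level-$k$ cost, under $p_{J_k}$, of a path from $(s,k+1)$ to $v$, minus its value at $\bot$. By Lemma A.1, $(p_{J_k}\pm g_k)/2$ are profiles.

Set $Y(c,k)=1$ in the first of these groups and $Y(c,k)=0$ in the second. Add one more group with profile $p-\sum_{k\in S}p_{J_k}$, and let all unspecified outcomes be coins.

The function $g_k$ takes equal values at the two ends of each free edge. So in every arm of $C$, the two groups for level $k$ have equal mass at $M=k$, and the observed distributions are those of $Q_0$. In arm $s$, these masses differ by $d_k(J_k)$. This proves the claim.

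Taking a single level with $J_k=(0,1]$ achieves shift $\frac12\max_kd_k\ge D/(2(K+1))$. It remains to obtain the constant that does not involve $K$. We discard levels with $d_k=0$.

*Step 2: a small set suffices for each level.* Call $t\in C\cup\{s\}$ *wide at $k$* if $\mathbb P[M(t)=k]\ge d_k/(2n)$. The arm $s$ is wide, because $e_{s,k}$ is itself a path. Let $E_k$ consist of the numbers $p(t,k)$ and $p(t,k+1)$ for wide arms $t$, so that $|E_k|\le2(n+1)$. Let $J_k$ be the set of points of $(0,1]$ within $d_k$ of $E_k$. We claim that $d_k(J_k)\ge d_k/2$.

Take any simple path from $(s,k+1)$ to $(s,k)$, and delete the free edges that belong to wide arms. Each remaining piece starts at a vertex whose $p$-value lies in $E_k$. There are two cases.

- Every piece stays within $d_k$ of its starting $p$-value. Then its edges have the same lengths under $p_{J_k}$ as under $p$, and the path costs at least $d_k$.
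- Some piece moves farther. Then its edges cover an interval of length $d_k$ inside $J_k$. Its free edges belong to at most $n$ arms that are not wide, so they have total length at most $d_k/2$. The path costs at least $d_k/2$.

*Step 3: selecting disjoint sets.* We use a Vitali-type selection. Go through the levels in decreasing order of $d_k$, and put $k$ in $S$ if $J_k$ is disjoint from the sets already selected. Charge each level $j$ to some $k\in S$ with $d_k\ge d_j$ and $J_j\cap J_k\ne\emptyset$. A selected level is charged to itself.

If $j$ is charged to $k$, then for some arm $t$ wide at $j$, the interval $(p(t,j+1),p(t,j))$ has an endpoint within $2d_k$ of $E_k$. Its subinterval of length $d_j/(2n)$ at that endpoint lies within $5d_k/2$ of $E_k$. That neighborhood of $E_k$ has measure at most $10(n+1)d_k$.

For a fixed arm, these subintervals are disjoint across $j$, and there are $n+1$ arms. Hence

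$$
\sum_{j\text{ charged to }k}d_j\le20n(n+1)^2\,d_k .
$$

Summing over $k\in S$ and using Step 2 gives $\sum_{k\in S}d_k(J_k)\ge D/(40n(n+1)^2)$. Step 1 and Lemma A.2 complete the proof. ∎

## Appendix E: Proof of Proposition 5

**Validity.** Fix a comparison $t\to t'$, and let $B$ be the closed set of points at which it is null. For $m\in B$, the events $\{M(t')\le m\}\subseteq\{M(t)\le m\}$ have equal probability. Almost surely, they coincide for all $m$ in a countable dense subset $B_0$ of $B$.

All but countably many points of $B$ are limits of points of $B_0$ from both sides, and the mediators have no atoms. If $M(t)\in B$, approaching it from above gives $M(t')\le M(t)$. If $M(t')\in B$, approaching it from below gives $M(t)\ge M(t')$. In either case $M(t)=M(t')$ almost surely.

By induction along chains, the following holds almost surely in every compatible population:

> (∗) If $M(t)=m$ and $t'$ is linked to $t$ at $m$, then $M(t')=m$.

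Thus the events $\{M(s)\in L_t\}$ and $\{M(t)\in L_t\}$ coincide, and $M(s)=M(t)$ on them. It follows that $\mathbb E[Y(c,M(s))\mathbf 1\{M(s)\in L\}]=\theta_0$. The rest of $\theta$ lies between $0$ and $\mathbb P[M(s)\notin L]$.

**Sharpness.** We construct mediators that coincide only where (∗) forces them to.

Let $q_t$ be the quantile function of $F_t$. It is strictly increasing and satisfies $F_t(q_t(u))=u$. For each comparison $t\to t'$, we have $q_t\le q_{t'}$. Call the comparison *tied at $u$* if $q_t(u)=q_{t'}(u)$. Otherwise, record the first rational, in a fixed enumeration, that lies strictly between $q_t(u)$ and $q_{t'}(u)$.

Classifying $u$ by its tied comparisons and its recorded rationals partitions $(0,1)$ into countably many Borel cells. Draw a cell with probability equal to its measure. Its tied comparisons divide the arms into connected components. For each component, draw an independent uniform point $U$ from the cell, and set $M(t)=q_t(U)$ for the arms in that component.

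This construction has four properties.

- Each $M(t)$ has distribution $F_t$.
- Tied comparisons hold with equality, and the others hold because a fixed rational separates the two sides throughout the cell.
- Arms in one component share a mediator value $m$. They are linked at $m$, since $F_t(m)=U$ for each of them.
- Given the cell, arms in different components have independent, atomless mediators. Their values differ almost surely.

Let $G_t(\cdot\mid m)$ be the observed conditional distribution of the outcome in arm $t$. Apply (∗) to the true population. It shows that if two arms share a context, their $G$'s agree at almost every $m$ at which they are linked.

Draw an independent uniform variable $V$, and set $Y(c(t),M(t))=G_t^{-1}(V\mid M(t))$ for each arm. These assignments agree almost surely whenever two of them concern the same context and mediator value. Set every other potential outcome to a constant $y\in\{0,1\}$.

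The resulting population is compatible. When $M(s)\notin L$, we have $M(s)\ne M(t)$ for every $t\in C$, so $Y(c,M(s))=y$. Hence $\theta=\theta_0+y\,\mathbb P[M(s)\notin L]$. The two choices of $y$ attain the endpoints, and their mixtures attain every value between. ∎
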